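# Expansion of the matrix step function with two matrices in memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how memory affects the number of matrix-matrix multiplications needed to approximate the step function of a symmetric matrix to fixed accuracy. For a spectral gap $\xi$ at a fixed interior position, the polynomial degree alone forces $\log_2(1/\xi)-O(1)$ multiplications. We allow any sequence of linear combinations and products, where a product may overwrite one of its two factors. With three matrices in memory, the degree bound is attained to leading order using coefficients of bounded geometric mean. We prove that this is impossible with two matrices: the count is larger by a factor bounded away from one. We also prove that two matrices do attain the degree bound to leading order, in exact arithmetic, if the coefficients are unrestricted. Finally, we show that a class of degree-eight polynomials can be evaluated with three multiplications and two matrices. This gives a two-matrix expansion with bounded coefficients and at most $1.102\log_2(1/\xi)+O(1)$ multiplications.

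## 1. Introduction

Let $X$ be a symmetric matrix with eigenvalues in $[0,1]$ and a gap of width $\xi$ centered at $\mu$. We seek the projector $D$ onto the eigenvectors with eigenvalues above $\mu$. Recursive expansions approximate $D$ by a composition of low-degree polynomials. The SP2 expansion uses quadratics and stores two matrices. The SP8 expansion of Rubensson, Jarlebring, and Lorentzon [1] uses degree eight, needs fewer multiplications, and stores three. Its authors describe this as a trade-off between multiplications and memory.

We ask whether the trade-off belongs to the problem or only to these two algorithms. SP2 discards one of its matrices after every product, and a general two-matrix scheme need not do so. Can two matrices be as fast as three?

Fix $\mu\in(0,1)$ and put
$$E_\delta=[-1,-\delta]\cup[\delta,1].$$
The spectrum of $X-\mu I$ lies in $E_{\xi/2}$. Conversely, the set of admissible eigenvalues contains an affine copy of $E_\delta$ with $\delta=\xi/(2\min(\mu,1-\mu))$. We may therefore work on $E_\delta$, with $\log_2(1/\delta)=\log_2(1/\xi)+O(1)$.

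A scheme stores matrices $M_1,\dots,M_s$. Replacing them by real linear combinations of $I,M_1,\dots,M_s$ is free. A *multiplication* is an update
$$M_k\leftarrow \beta M_k+LM_i,\qquad i\ne k, \tag{1.1}$$
where $L$ is any such linear combination. This includes the usual product with a separate output matrix. If $L$ involves $M_k$, the update can be done row by row with a one-row buffer.

After $j$ multiplications, the stored matrices are described by a vector $\gamma_j(x)$ of $s$ polynomials. The vector $\gamma_0$ is affine, and
$$\gamma_{j+1}=H_j\circ\gamma_j,\qquad j=0,\dots,m-1.$$
Each *step* $H_j$ is the scalar version of (1.1), composed on both sides with affine maps. The scheme *resolves the gap $\delta$* if the first component of $\gamma_m$ is within $1/3$ of $\frac12\operatorname{sign}x$ on $E_\delta$, so that $M_1$ approximates $D-I/2$. The Newton–Schulz iteration $y\mapsto y(3-y^2)/2$ runs in two matrices. It resolves any fixed gap in $O(1)$ multiplications and then reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ more.

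A scheme is *scaled* if $|\gamma_j|\le1$ on $E_\delta$ for all $j$, in the Euclidean norm. This can be arranged by rescaling the stored matrices. For a scaled scheme, let $K_j$ be the larger of $2$ and the sum of the absolute values of the coefficients of $H_j$. We call
$$K=(K_0K_1\cdots K_{m-1})^{1/m}$$
the *coefficient size*. Step $j$ magnifies perturbations by at most $2K_j$. For $m=O(\log(1/\delta))$, a bound on $K$ says that the product of these factors is polynomial in $1/\delta$. SP2 has bounded coefficient size, with or without acceleration.

Our results are the following, as $\delta\to0$.

- With two matrices and coefficient size at most $K$, at least $(1+c)\log_2(1/\delta)$ multiplications are necessary, where $c=c(K)>0$ (Theorem 5.1).
- With three matrices and bounded coefficient size, $(1+o(1))\log_2(1/\delta)$ suffice (Theorem 4.1).
- With two matrices and unrestricted coefficients, $(1+o(1))\log_2(1/\delta)$ suffice (Theorem 6.1).
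- With two matrices and bounded coefficient size, $1.102\log_2(1/\delta)+O(1)$ suffice (Theorem 3.2).

Thus one can have any two of the following, but not all three: storage of two matrices, bounded coefficient size, and an asymptotically minimal number of multiplications.

## 2. Background and related work

### 2.1. Recursive expansions and polynomial evaluation

SP2 is due to Niklasson [2] and its acceleration to Rubensson [3]. Optimal compositions of odd polynomials of fixed degree are determined in [4]. The multiplication count with unlimited memory is posed as a problem in [5, Section 6.3].

Resolving the gap $\delta$ requires degree $\Omega(1/\delta)$, see [6], and hence $m\ge\log_2(1/\delta)-O(1)$. We call this the *degree bound*. We know of no earlier improvement of its leading constant for schemes more general than compositions.

Sastre [7] showed that degree eight is often reachable in three multiplications, and [1] reaches every polynomial of degree exactly eight using three matrices. Saving storage by working one row or column at a time goes back at least to Van Loan [8]. The window polynomial in Section 4 is Dolph's [9].

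### 2.2. Restricted models and planar dynamics

Lower bounds under a restriction on coefficients go back to Morgenstern [10]. The closest analogue of our results concerns algebraic branching programs. Width three simulates formulas [11], and width two cannot do so exactly [12] but can in the limit of unbounded coefficients [13]. Those results concern a different model and allow polynomial overhead. Section 6.1 uses limits of the same kind, along with reverse differentiation [14] and standard argument reduction [15].

Our two-matrix steps are quadratic maps of the plane and include the Hénon maps. Lemma 5.3 is related in spirit to the theorem of Bedford and Kim that Hénon maps have no smooth Julia sets [16]. The method of finding stable curves of uniform size when the Jacobian is small follows Benedicks and Carleson [17] and Crovisier and Pujals [18]. Our maps vary from step to step and may be singular, so we prove the versions we need. For the approximation of Hamiltonian maps by shears, used in Section 6.4, see Berger and Turaev [19].

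## 3. Evaluation of degree-eight polynomials with two matrices

A real monic polynomial of degree eight can be written uniquely as $p=q^2+r$, with $q$ a monic quartic and $\deg r\le3$. For a monic quartic $g=x^4+g_3x^3+\dots+g_0$, put
$$S(g)=g_3^3-4g_3g_2+8g_1.$$
Comparing coefficients shows that $S(g)=0$ exactly when $g$ is the square of a monic quadratic plus a constant.

Suppose that $S(q-\sigma r)=0$ for some $\sigma>0$, and let $u$ be the corresponding quadratic. Eliminating $r$ gives, for a constant $c$,
$$p=q_+q_-+c,\qquad q_\pm=q+\frac1{2\sigma}\pm\frac{u}{\sqrt\sigma}.$$
Divide to obtain $q_+=\tilde uu+\beta_1x+\beta_0$. Starting from $M_1=X$, perform
$$\begin{aligned}
M_2&\leftarrow u(M_1),\\
M_1&\leftarrow \tilde u(X)M_2+\beta_1M_1+\beta_0I&&=q_+(X),\\
M_2&\leftarrow M_1-2M_2/\sqrt\sigma&&=q_-(X),\\
M_1&\leftarrow M_1M_2+cI&&=p(X).
\end{aligned}$$
In the second line, $\tilde u(X)$ is a linear combination of $I,M_1,M_2$. We have proved the following.

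**Proposition 3.1.** *If $S(q-\sigma r)$ has a positive zero $\sigma$, then $p(X)$ can be evaluated with three multiplications (1.1) and two matrices.*

Not every polynomial passes this test. We use
$$p(x)=x(x+1.5)(x^2-1)^2(x-1.9)^2,$$
which imitates the SP8 polynomials of [1]. To five decimals,
$$\begin{aligned}
q&=x^4-1.15x^3-2.70625x^2+1.89531x+1.10771,\\
r&=-0.32388x^3+0.31330x^2+1.21607x-1.22703.
\end{aligned}$$
Hence $S(q)\approx1.19$ and $S(q-r)\approx-5.11$. The test holds for $p$ and all nearby monic polynomials.

The seven stationary points of $p$ are its three double zeros and one point between each pair of consecutive distinct zeros. The latter are near $-1.369,-0.440,0.385,1.536$, where $p$ takes the values $-1.464,-1.661,1.209,1.142$ to three decimals. Also $p(2.03)\approx1.180$. It follows that $-1.22p$ maps $J=[-1.49,2.03]$ into its interior.

For a small fixed $\tau>0$, so does $F=-1.22(p+\tau x)$. Moreover $F(x)/x<0$ on $J$ and $|F'(0)|>6.6$. Thus $|F(x)|\ge\min(6.6|x|,x_0)$ on $J$ for some $x_0>0$. An even number $\log_{6.6}(1/\delta)+O(1)$ of iterations preserves signs and produces a fixed gap. Since $3/\log_26.6<1.102$, we obtain the following.

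**Theorem 3.2.** *A two-matrix scheme of bounded coefficient size resolves the gap $\delta$ in at most $1.102\log_2(1/\delta)+O(1)$ multiplications.*

## 4. An expansion with three matrices

With three matrices, the argument can be kept while a Chebyshev polynomial is built by repeated squaring. Let $k\ge2$ and $N=2^k$, and let $n$ be the power of two in $[k,2k)$. Put
$$w(x)=\frac{T_N(1+N^{-2}-x^2)}{T_N(1+N^{-2})},\qquad p(x)=\frac x2\bigl(1+Nw(x)^n\bigr).$$
The denominator lies between $2$ and $3$. We have $|w|\le1$ on $[-1,1]$, and $|w|\le1/2$ for $1/N\le|x|\le1$. Hence $p$ preserves signs and $|x|/2\le|p(x)|\le1$.

Markov's inequality in the variable $x^2$ gives $w\ge1-2N^2x^2$. For $|x|\le1/(2N\sqrt n)$ we therefore have $w^n\ge1/2$ and $|p(x)|\ge N|x|/4$. Consequently
$$p(E_{1/N^2})\subset E_{1/(4N\sqrt n)}.$$
Evaluating $p$ takes $k+\log_2n+2$ multiplications and three matrices. All coefficients are bounded, except for one of size $O(2^k)$ in the last step. Their geometric mean is thus bounded independently of $k$.

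With $a=\log_2(1/\delta)$, take $k=\lceil a/2\rceil$. One application of $p$ costs $a/2+O(\log a)$ and replaces $a$ by $a/2+O(\log a)$. After $O(\log a)$ such applications the gap has fixed size. Adding the costs gives the following.

**Theorem 4.1.** *A three-matrix scheme of bounded coefficient size resolves the gap $\delta$ in $\log_2(1/\delta)+O((\log\log(1/\delta))^2)$ multiplications.*

## 5. A lower bound for two matrices

**Theorem 5.1.** *For every $K\ge2$ there are $c,\delta_0>0$ with the following property. If $\delta<\delta_0$ and a scaled two-matrix scheme of coefficient size at most $K$ resolves the gap $\delta$, then $m\ge(1+c)\log_2(1/\delta)$.*

We show that a scheme close to the degree bound behaves like Chebyshev doubling at most steps. With two matrices, such steps almost annihilate area. They bring a negative and a positive eigenvalue so close together that the remaining steps cannot separate them.

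Suppose the theorem fails. Then there is a sequence of schemes with $a=\log_2(1/\delta)\to\infty$ and $m\le(1+o(1))a$. Limits in this section are taken along this sequence or a subsequence. Put $k_j=\log(2K_j)$ and $B=\log(2K)$, so that $\sum k_j\le Bm$.

Because one factor of (1.1) stays in memory, every step has the form
$$H(p)=G(p)+\phi(p)\tilde\phi(p)\,w,\qquad \psi(w)=0,\qquad \psi\circ H\in\operatorname{span}(1,\phi). \tag{5.1}$$
Here $G$ is affine, $w\in\mathbb R^2$, and $\phi,\tilde\phi,\psi$ are real linear forms of norm one. This form persists in limits with bounded coefficients. For step $j$ and $p\in\mathbb C^2$,
$$|w|\le e^{k_j},\qquad |G(p)|\le e^{k_j}\max(1,|p|),\qquad |H_j(p)|\le e^{k_j}\max(1,|p|)^2.$$
On the real unit ball, $\|DH_j\|\le e^{k_j}$. Let $J_j\le e^{2k_j}$ be the maximum of $|\det DH_j|$ there.

Call an index $j$ *$A$-regular* for a finite nonnegative sequence $(q_i)$ if $q_j+\dots+q_{j+n-1}\le An$ whenever the sum is defined. Covering the other indices from left to right by disjoint intervals that violate this bound shows that
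$$\#\{j:\ j\text{ is not $A$-regular}\}\le A^{-1}\textstyle\sum_i q_i. \tag{5.2}$$

### 5.1. Growth near the gap

Let $u_j=\log^+|\gamma_j|$. For $\delta\le r\le1$, define the Carleman-type mean
$$\Phi_j(r)=\frac2\pi\int_0^\pi u_j\bigl(r\cos\theta+i\sqrt{r^2-\delta^2}\sin\theta\bigr)\sin\theta\,d\theta.$$
Since $u_{j+1}\le2u_j+k_j$,
$$\Phi_{j+1}\le2\Phi_j+2k_j. \tag{5.3}$$

**Lemma 5.2.** *The ratio $\Phi_j(r)/r$ is nondecreasing. If $r=\delta\cosh s_1$, $0\le s<s_1$, and $0\le\theta\le\pi$, then*
$$u_j(\delta\cosh(s+i\theta))\le\Phi_j(r)\sin\theta\sum_{n\ge1}n^2\frac{\cosh ns}{\cosh ns_1}. \tag{5.4}$$

*Proof.* On the rectangle $|s|\le s_1$, $0\le\theta\le\pi$, the left side is subharmonic, nonnegative, even in $s$, and zero for $\theta=0,\pi$. The harmonic function with the same boundary values is
$$\sum_{n\ge1} b_n\frac{\cosh ns}{\cosh ns_1}\sin n\theta,\qquad b_1=\Phi_j(r).$$
The inequality $|\sin n\theta|\le n\sin\theta$ gives $|b_n|\le nb_1$ and then (5.4). Integrating the harmonic majorant against $\sin\theta$ gives the monotonicity. ∎

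In particular, $u_j\le C\Phi_j(r)$ on $|x|\le r/10$ when $r\ge20\delta$. If $\Phi_m(r)\le1$ for such an $r$, Cauchy's estimate gives
$$1/3\le|\gamma_m(\delta)-\gamma_m(-\delta)|\le C'\delta/r.$$
Hence $\Phi_m(C_0\delta)>1$ for an absolute constant $C_0$. Also $\Phi_0(1)\le1$, since $|\gamma_0|\le2$ on the unit disc.

Let $T=2^N$, where $N\to\infty$ slowly, and define
$$r_j=\sup\{r\in[\delta,1]:\Phi_j(r)\le T\},\qquad \rho_j=r_j/T,$$
with $r_j=\delta$ if the set is empty. Then $r_0=1$ and $r_m\le C_0T\delta$. By (5.3) and monotonicity, $r_{j+1}\ge r_jT/(2T+2k_j)$. The losses
$$e_j=\log2+k_j/T-\log(r_j/r_{j+1})$$
are therefore nonnegative, and
$$\textstyle\sum_j e_j\le(m-a)\log2+Bm/T+\log(C_0T).$$
If $N$ grows slowly enough, this gives $\sum e_j=o(a/N)$ and $m\sim a$.

Call $j\le m/2$ *efficient* if $e_j+\dots+e_{j+2N-1}\le\epsilon$. We let $\epsilon\to0$ so slowly that all but $o(m)$ indices $j\le m/2$ are efficient.

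For $j\le m/2$ we have $r_j\ge2^{-j}e^{-Bm/T}$. Hence $\delta/\rho_j\to0$ and $\Phi_j(r_j)\le T$. For efficient $j$ we also have $r_{j+2N}\le e^\epsilon\rho_j/T<1$, so $\Phi_{j+2N}(r_{j+2N})\ge T$. For each fixed $R>0$, monotonicity now gives, eventually,
$$\Phi_j(R\rho_j)\le R,\qquad \Phi_{j+2N}(R\rho_j)\ge e^{-\epsilon}4^NR. \tag{5.5}$$

### 5.2. Efficient steps are Chebyshev steps

**Lemma 5.3.** *Fix $A\ge1$. In each scheme choose an efficient index $j$ that is $A$-regular for $(k_i)$. Along a subsequence, for every $n\ge0$, the maps $H_{j+n}$ converge to a map $H_n^*$, and $\gamma_{j+n}(\rho_jt)$ converges locally uniformly on $\mathbb C$ to a function $g_n(t)$. Moreover:*

*(a) $g_0$ is not constant, and $g_3$ has period $2\pi$.*

*(b) One of $H_0^*,H_1^*,H_2^*$ has identically zero Jacobian determinant.*

*(c) If $g_3'(0)=0$, then $|g_n''(0)|\ge e^{-A(2n+4)}$ for all $n\ge3$.*

*Proof.* Regularity gives $k_{j+n}\le A(n+1)$. With (5.5) and Montel's theorem, this gives the limits. They satisfy $g_{n+1}=H_n^*\circ g_n$ and $|g_n|\le1$ on $\mathbb R$. Write $y=\operatorname{Im}t$.

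*Growth.* Taking $r=r_j$ in (5.4) and passing to the limit gives $|g_0|\le e^{|y|}$, since only the first term of the sum survives. So $g_n$ has exponential type at most $2^n$, and the Phragmén–Lindelöf principle gives $|g_n|\le e^{2^n|y|}$.

The continuous functions $2^{-n}(\log^+|g_n|+A(n+2))$ decrease with $n$, and their limit is at most $|y|$. By (5.3) and (5.5), the sine-weighted mean of this limit over the half-circle of radius $R$ is at least $R$, which is the mean of $|y|$. The limit thus equals $|y|$ almost everywhere. It follows that, everywhere,
$$e^{2^n|y|-A(n+2)}\le\max(1,|g_n|)\le e^{2^n|y|}. \tag{5.6}$$

*The leading term.* Write $H_n^*$ in the form (5.1), with subscripts $n$, and put
$$z_n=\phi_n(g_n),\qquad \tilde z_n=\tilde\phi_n(g_n),\qquad h_n=z_n\tilde z_n,\qquad f_n=e^{i2^{n+1}t}h_n.$$
Then $g_{n+1}=h_nw_n+G_n(g_n)$. For $y\ge y_0(A)$, (5.6) gives
$$\tfrac12e^{-A(2n+4)}\le|f_n|\le1,\qquad \alpha_nf_n^2/f_{n+1}=1+O(e^{C(n+1)-2^ny}),$$
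where $\alpha_n=\phi_{n+1}(w_n)\tilde\phi_{n+1}(w_n)$ is real and $C=C(A)$.

Put $\omega_n=f_n'/f_n$ and increase $y_0$. The first estimate bounds the harmonic function $\log|f_n|$, so $\omega_n=O(n+1)$. The second, with Cauchy's estimate on discs of radius $2^{-n}$, gives $2\omega_n-\omega_{n+1}=O(e^{C'(n+1)-2^ny})$. Therefore
$$\omega_n=\sum_{l\ge n}2^{n-l-1}(2\omega_l-\omega_{l+1})=O_n(e^{-2^ny}).$$
Integration gives $f_n=c_n+O_n(e^{-2^ny})$, with constants satisfying $c_{n+1}=\alpha_nc_n^2$.

Let $\mathcal B_n$ be the space of entire functions that are $O(e^{2^n|y|})$. Since $h_n$ is real on $\mathbb R$, there are real numbers $t_*$ and $a_n$ such that
$$h_n-a_nC_{n+1}\in\mathcal B_n,\qquad C_n:=\cos2^n(t+t_*),\qquad |a_n|\ge e^{-A(2n+4)}. \tag{5.7}$$

*The lower terms.* For $n\ge1$, (5.7) lets us write
$$z_n=\beta_n(C_n+s_n),\qquad \tilde z_n=\tilde\beta_n(C_n+\tilde s_n),\qquad s_n,\tilde s_n\in\mathcal B_{n-1}.$$
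Here $\beta_n\tilde\beta_n=2a_n$ and $|\beta_n|,|\tilde\beta_n|\le2$, so both have modulus at least $|a_n|$. By (5.7), $C_n(s_n+\tilde s_n)\in\mathcal B_n$. Thus $s_n+\tilde s_n$ is bounded, hence constant, and
$$2C_n=z_n/\beta_n+\tilde z_n/\tilde\beta_n+\text{const}. \tag{5.8}$$
If $g_3'(0)=0$, then $g_n'(0)=0$ for $n\ge3$. By (5.8), $C_n'(0)=0$, so $|C_n''(0)|=4^n$. Differentiating (5.8) twice proves (c).

Let $V_n$ be the span of $1$ and the components of $g_n$. By (5.1) and (5.8),
$$V_{n+1}\cap\mathcal B_n\subset\operatorname{span}(1,z_n),\qquad C_{n+1}\in V_{n+1}\subset\operatorname{span}(1,z_n,C_{n+1}). \tag{5.9}$$

We claim that $s_1$ or $s_2$ is constant. Modulo $V_2$ we have $h_2\equiv a_2(C_3-2s_2^2)$. Since $C_3\in V_3\subset V_2+\mathbb Rh_2$, comparison of growth gives $s_2^2\in V_2$. Also $s_2\in V_2\cap\mathcal B_1\subset\operatorname{span}(1,z_1)$. If $s_2$ is not constant, then $z_1^2\in V_2\subset\mathbb RC_2+\mathcal B_1$. Expanding $z_1^2$ and using $C_1s_1=O(e^{3|y|})$ gives $C_1s_1\in\mathcal B_1$. So $s_1$ is constant, as claimed.

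Take $n\in\{1,2\}$ with $s_n$ constant. By (5.9), $g_{n+1}$ has period $2\pi$, and so does $g_3$. With (5.6), this proves (a).

The function $\tilde z_n$ and the components of $G_n(g_n)=g_{n+1}-h_nw_n$ lie in
$$\operatorname{span}(1,C_n,C_{n+1})\cap\mathcal B_n=\operatorname{span}(1,z_n).$$
If $\dim V_n=3$, then $\tilde\phi_n$ and $G_n$ are functions of $\phi_n$ alone, and $H_n^*$ has zero Jacobian. Otherwise $V_n=\operatorname{span}(1,C_n)$, so $\psi_{n-1}(g_n)\in\mathcal B_{n-1}$ is constant. Since $z_{n-1}$ is not constant, (5.1) shows that $\psi_{n-1}\circ H_{n-1}^*$ is constant. This proves (b). ∎

For every fixed $\eta>0$, we conclude that
$$\#\{j\le m/2:\ J_jJ_{j+1}J_{j+2}>\eta\}=o(m). \tag{5.10}$$
Indeed, by (b) this set eventually contains no efficient $A$-regular index. By (5.2), its size is then at most $Bm/A+o(m)$, and $A$ is arbitrary.

### 5.3. Stable curves

**Lemma 5.4.** *Let $A\ge1$. Number $n$ consecutive steps from zero, and put $H^{(i)}=H_{i-1}\circ\dots\circ H_0$. Suppose the points $p_i=H^{(i)}(p_0)$ lie in the real unit ball. Let $\tau$ be a real unit vector, and put $\lambda_i=|DH^{(i)}(p_0)\tau|$. Assume that for $0\le l\le i\le n$,*
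$$k_0+\dots+k_{i-1}\le Ai,\qquad \lambda_i\ge e^{-Ai},\qquad J_l\cdots J_{i-1}\le e^{40A+3Ai-20A(i-l)}. \tag{5.11}$$
*Then there is a holomorphic curve $\sigma(\zeta)$, $|\zeta|<\zeta_0$, real for real $\zeta$, such that $|\sigma'(0)|\ge1$ and*
$$|H^{(i)}(\sigma(\zeta))-p_i|\le C|\zeta|e^{-10Ai},\qquad 0\le i\le n.$$
*The constants $\zeta_0$ and $C$ depend only on $A$.*

*Proof.* At $p_i$, use an orthonormal frame whose first vector points along $DH^{(i)}(p_0)\tau$. A displacement $d_i=(s_i,t_i)$ evolves by
$$d_{i+1}=\begin{pmatrix}\lambda_{i+1}/\lambda_i&c_i\\0&b_i\end{pmatrix}d_i+Q_i(d_i).$$
Here $|c_i|\le e^{k_i}$ and $|b_i|\le J_i\lambda_i/\lambda_{i+1}$, and $Q_i$ is quadratic with $|Q_i(d)|\le e^{k_i}|d|^2$. Since $e^{-Ai}\le\lambda_i\le e^{Ai}$,
$$|b_l\cdots b_{i-1}|\le Ce^{5Ai-20A(i-l)}.$$

First replace $Q_l(d_l)$ by given vectors $(f_l,g_l)$ of norm at most $\nu e^{-19Al}$, and impose $t_0=\zeta$ and $s_n=0$. The solution is
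$$t_i=b_0\cdots b_{i-1}\zeta+\sum_{l<i}b_{l+1}\cdots b_{i-1}g_l,\qquad s_i=-\sum_{l=i}^{n-1}\frac{\lambda_i}{\lambda_{l+1}}(c_lt_l+f_l).$$
Summing geometric series gives
$$|t_i|\le Ce^{-14Ai}(|\zeta|+\nu),\qquad |s_i|\le Ce^{-11Ai}(|\zeta|+\nu).$$

Put $\|d\|=\max_ie^{10Ai}|d_i|$. The actual nonlinear terms satisfy the assumed bound with $\nu=e^A\|d\|^2$. For small $|\zeta|$, the solution formulas therefore define a contraction on a small ball in this norm. Its fixed point is holomorphic in $\zeta$, real for real $\zeta$, and has norm at most $C|\zeta|$. Take $\sigma(\zeta)=p_0+d_0$. ∎

### 5.4. Proof of Theorem 5.1

Take $A=100B$. Choose an efficient index $j'\in[2m/5,m/2]$ that is $A$-regular for $(k_i)$. By Lemma 5.3(a), there are fixed $t_-<0<t_+$ such that the points $x_\pm=\rho_{j'}t_\pm$ lie in $E_\delta$ and satisfy $|\gamma_{j'}'(x_\pm)|\ge1$. Since $|\gamma_0'|\le1$, each of the nonnegative sequences
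$$q_i^\pm=k_i-\log\frac{|\gamma_{i+1}'(x_\pm)|}{|\gamma_i'(x_\pm)|},\qquad i<j',$$
has sum at most $Bm$. For $i<j'$, let $\chi_i$ be the indicator of $J_iJ_{i+1}J_{i+2}>e^{-60A}$.

By (5.2) and (5.10), there is an efficient $j\le m/5$ such that

- $j$ is $A$-regular for $(k_i)$;
- $j+3$ is $A$-regular for $(k_i)$, $(q_i^+)$, and $(q_i^-)$;
- $j+3$ is $\frac1{60}$-regular for $(\chi_i)$.

These requirements exclude at most $0.04m+o(m)$ indices.

Lemma 5.4 applies to the steps from $j+3$ to $j'$, at the points $\gamma_{j+3}(x_\pm)$ and in the directions $\gamma_{j+3}'(x_\pm)$. To check the last condition of (5.11), group the Jacobians into consecutive triples. At least $(i-l-2)/3-i/60$ triples have product at most $e^{-60A}$. The remaining factors have product at most $e^{2Ai}$. Call the resulting real curves $S_\pm$.

Now apply Lemma 5.3 at $j$. We have $r_{j'}/r_j\le2^{j-j'}e^{o(m)}\to0$, so $x_\pm/\rho_j\to0$. Both base points therefore tend to $p=g_3(0)$. By Montel's theorem, we may assume that the parametrizations of $S_\pm$ converge. Under the derivative of $i$ limiting steps, their limiting tangent vectors at $p$ have images of size $O(e^{-10Ai})$.

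Let $\tau$ be the first nonzero vector among $g_3'(0)$ and $g_3''(0)$. Its images have size at least a positive constant times $e^{-2Ai}$. This follows from (5.11) in the first case and from Lemma 5.3(c) in the second. Thus $\tau$ is not parallel to either limiting tangent.

Choose affine coordinates $(X,Y)$ with origin $p$ and positive $X$-axis along $\tau$. Near $p$, the curves $S_\pm$ are uniformly Lipschitz graphs $X=h_\pm(Y)$ over a fixed interval, and $h_\pm(0)\to0$. Fix $t_0>0$ small enough that $g_3([-t_0,t_0])$ lies over the interior of this interval and $g_3(\pm t_0)$ lie outside the Lipschitz cone of the graphs.

If $g_3'(0)\ne0$, the points $g_3(\pm t_0)$ lie on opposite sides of $S_+$. By periodicity, the arc $\gamma_{j+3}(\rho_jt)$, $|t+2\pi|\le t_0$, crosses $S_+$. This arc comes from the negative part of $E_\delta$.

If $g_3'(0)=0$, both points $g_3(\pm t_0)$ lie to the right of both graphs. Either the graphs meet, or one lies to the left of the other. If $h_-<h_+$, the arc $\gamma_{j+3}([-t_0\rho_j,x_-])$ crosses $S_+$. If $h_+<h_-$, the arc $\gamma_{j+3}([x_+,t_0\rho_j])$ crosses $S_-$.

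In every case, Lemma 5.4 gives $x<0<x'$ in $E_\delta$ with
$$|\gamma_{j'}(x)-\gamma_{j'}(x')|\le Ce^{-10A(j'-j-3)}\le C'e^{-200Bm}.$$
The remaining steps enlarge this distance by at most $e^{Bm}$. But the two outputs must differ by at least $1/3$, a contradiction. ∎

## 6. Two matrices with unrestricted coefficients

The proof above shows that two states come very close, but they need not coincide. With large coefficients, the lost separation can be recovered.

**Theorem 6.1.** *With unrestricted real coefficients, a two-matrix scheme resolves the gap $\delta$ in $(1+o(1))\log_2(1/\delta)$ multiplications (1.1).*

We iterate an injective planar map that amplifies the gap at nearly the Chebyshev rate. Each iteration folds a new part of the spectrum. The folds are asymptotically self-similar, so all of them can be undone together at the end.

A *word* of length $m$ is a composition of $m$ two-matrix steps. Between its affine maps, a step has the form $(u,v)\mapsto(u,(\alpha u+\beta)v+q(u))$. Hence **a word is injective on the set where its Jacobian is nonzero**. Other notation is local to this section.

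### 6.1. Inexpensive operations

**Lemma 6.2.** *Let $R\ge3$, $|\beta|\ge1$, and $L\ge(1+|\beta|)\log R$. On $1/R\le u\le R$, $|v|\le e^L$, the maps*
$$\mathcal L(u,v)=(\log u,uv)\qquad\text{and}\qquad(u,v)\mapsto(u,u^\beta v)$$
*are approximated within $e^{-L}$ by words of length $|\beta|+O(\log R+\sqrt L)$, with an absolute implied constant. On $|u|,|v|\le n$, the map $(u,v)\mapsto(u,v+\sin u)$ is approximated within $O(1/n)$ by a word of length $O(\log n)$.*

*Proof.* For a polynomial $f$, let $\kappa(f)$ be the least $m$ such that the shear $S_f(u,v)=(u,v+f(u))$ is a locally uniform limit of words of length $m$. The cost $\kappa$ is subadditive and does not increase under scalar multiplication, affine substitution, or limits. In particular, $\kappa(f')\le2\kappa(f)$.

Horner's rule with the steps $v\mapsto(1+\epsilon u)v+c_i$ produces $(1+\epsilon u)^{\deg f}v+f(u)$. Letting $\epsilon\to0$ gives $\kappa(f)\le\deg f$.

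Suppose $\Psi_\epsilon=\mathrm{id}+\epsilon Y+O(\epsilon^2)$ and $W$ is a polynomial automorphism. Conjugate $W^{-1}\Psi_\epsilon W$ by $(u,v)\mapsto(u,\epsilon v)$ and let $\epsilon\to0$. The limit is $S_f$, where $f(u)$ is the second component of $(DW)^{-1}(Y\circ W)$ at $(u,0)$. We use this observation three times.

First take $W=S_g$ and
$$Y=v^2\partial_v=(u+v)v(\partial_v-\partial_u)+(u+v)v\,\partial_u-uv\,\partial_v.$$
Each summand is realized by one step, so $\kappa(g^2)\le2\kappa(g)+3$. Polarization then handles products.

Second take $W=S_g$ and $Y=f(v)\partial_u$. This gives $\kappa(f(g)g')\le\kappa(f)+2\kappa(g)$. Since
$$f(g)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\bigl[f(g+\epsilon u)(g'+\epsilon)\bigr]-uf'(g)g',$$
we obtain
$$\kappa(fg),\ \kappa(f\circ g)\le C\bigl(1+\kappa(f)+\kappa(g)\bigr). \tag{6.1}$$

Third, given quadratics $q_1,\dots,q_k$, apply the steps $(u,v)\mapsto(q_i(u)+\theta v,u)$. Then undo them, translating by $(0,\epsilon c_i(-\theta)^i)$ just before undoing step $i$. The first-order effects add. Letting $\epsilon\to0$ and then $\theta\to0$ gives
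$$\kappa\Bigl(\sum_ic_i(q_i\circ\dots\circ q_1)'\Bigr)\le2k.$$
With (6.1), the polynomials $u^{2^k}$, $\sum_{i<k}u^{2^i}$, and $T_{2^k}'$ all cost $O(k)$. For a power of two $N\ge\max(4,n^2)$, we have $-T_N'(u/N)/N=\sin u+O(1/n)$ on $|u|\le n$. This proves the last assertion.

Let $P$ be the Taylor polynomial of $\exp$ of degree $k=\lceil C\sqrt L\rceil$. Then $e(t)=P(t/2^k)^{2^k}$ approximates $e^t$ within $e^{-C'L}$ for $|t|=O(\log R)$, at cost $O(\sqrt L)$. The constant $C'$ can be made as large as we wish.

For the logarithm, rescale to $u\in[2^{-k},1]$ with $k=O(\log R)$. There
$$g(u)=-\log2\sum_{i<k}(1-u)^{2^i}=\log u+O(1).$$
Twice replace $g$ by $g+Q(u\,e(-g))$, with $Q$ of degree $O(\sqrt L)$. The first time, let $Q$ approximate $\log$ on a fixed compact interval of $(0,\infty)$, which gives error $e^{-\sqrt L}$. The second time, use the Taylor polynomial of $\log$ at $1$, which gives error $e^{-C''L}$ for any prescribed $C''$. We have used (6.1) a bounded number of times, so the cost is $O(\log R+\sqrt L)$.

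Two shears and scalings now produce
$$t=\log u+\epsilon v,\qquad (e^t-u)/\epsilon=uv+O(\epsilon uv^2).$$
With $\epsilon=e^{-CL}$, this approximates $\mathcal L$. Exchanging $\exp$ and $\log$ gives $\mathcal L^{-1}$.

Finally, put $k=\lceil|\beta|\rceil$. Applying $\mathcal L$, scaling $t$, and applying $\mathcal L^{-1}$ changes the first coordinate to $u^{\beta/k}$. Multiply the second coordinate by the first $k$ times, and reverse the change of coordinates. All errors are magnified by at most $e^{O(L)}$, which is absorbed by increasing $L$ by a constant factor. ∎

### 6.2. The component map

Fix $0<b\le1/20$ and consider the single step
$$h(u,v)=\bigl((4-8b)u(1-u)+v,\ bu\bigr).$$
Its Jacobian is $-b$. Its derivative at the origin has the dominant eigenvalue $\Lambda_0>4-8b$, with eigenvector $\mathbf e=(1,b/\Lambda_0)$. For large $\ell$, put
$$\Lambda=\Lambda_0^\ell,\quad \lambda=\sqrt{2\Lambda},\quad \rho=e^{-\ell^{3/4}},\quad d=\lceil\ell^{1/2}\rceil,\quad \phi(u)=(1+u/\rho)^{-d}.$$
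In this subsection and the next, constants may depend on $b$, and $o(1)$ refers to $\ell\to\infty$. A quantity is *negligible* if it is $O(e^{-c\ell^{5/4}})$. Note that $\phi(u)\le\rho^{d/2}$ is negligible for $u\ge\sqrt\rho$, and that $\phi(u)=1+o(1)$ for $|u|\le\rho^2$.

Write $(F(\sigma),E(\sigma))=h^\ell(\sigma\mathbf e)$. In a suitable norm, $\|h(p)\|\le\Lambda_0\|p\|(1+C\|p\|)$. Thus the maps $t\mapsto h^k(t\mathbf e/\Lambda_0^k)$ are bounded on a fixed complex disc, uniformly in $k$, and their first components are $t+O(t^2)$. Each rectangle $[c,1-b]\times[0,b]$ with $0\le c\le b$ is mapped into itself, so an orbit that has left the origin stays away from it. These facts give
$$c\min(\Lambda\sigma,1)\le F(\sigma)\le1-b,\qquad 0\le\sigma\le\tfrac12. \tag{6.2}$$
They also show that the branch of $E\circ F^{-1}$ at zero is analytic and bounded on a fixed disc. Let $T$ be its Taylor polynomial of degree $d$.

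With $\epsilon=\rho^{d/4}$, define $Z(\sigma,\omega)=(U,V)$ on $[0,\frac12]\times[-2,2]$ by
$$(U,Y)=h^\ell\bigl(\sigma\mathbf e+(0,\epsilon\omega)\bigr),\qquad V=\frac{\Lambda\,\phi(U)\,(Y-T(U))}{\epsilon(-b)^\ell}.$$
The Jacobian of $Z$ is $\Lambda\phi(U)$. We have $\phi(F)|E-T(F)|\le C^d\rho^{d/2}$, by Taylor's theorem and (6.2) when $F\le\sqrt\rho$, and by the decay of $\phi$ otherwise. Expanding to first order in $\epsilon\omega$ therefore gives
$$Z(\sigma,\omega)=(F(\sigma),\,a(\sigma)\omega)+\text{negligible}, \tag{6.3}$$
where
$$a=\Lambda(-b)^{-\ell}\phi(F)\bigl(\partial_vh^\ell_2-T'(F)\,\partial_vh^\ell_1\bigr).$$
When $F\le\sqrt\rho$, we may replace $T'(F)$ by $E'/F'$ with negligible error. The last factor then becomes $(-b)^\ell/F'$, and $F'=(1+o(1))\Lambda$. Hence
$$a(0)=1,\qquad a=(1+o(1))\,\phi(F)+\text{negligible}. \tag{6.4}$$

On the box $\mathcal R=[0,2]\times[-\rho^4,\rho^4]$, define $(u,v)\mapsto(u',v')$ by
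$$\begin{aligned}
\omega&=v+\frac{u(3+u)}{4(u+\rho^6)},&\sigma&=u\,\phi(\omega),&(U,V)&=Z(\sigma,\omega),\\
u_1&=U+V^2,&v'&=\lambda(1+u_1/\rho^{10})^{-d}\,V,&u'&=u_1+v'^2.
\end{aligned} \tag{6.5}$$
The Jacobian of this map is $\phi(\omega)\Lambda\phi(U)\lambda(1+u_1/\rho^{10})^{-d}\ge\rho^{13d}$. Let $H^0$ be the same map with $Z$ replaced by the main term of (6.3).

The map (6.5) uses $h^\ell$, a shear of degree $d$, a bounded number of further steps, and four multiplications by negative powers. Apply Lemma 6.2 to these four with $R=\rho^{-11}$ and $L=\ell^{3/2}$. The intermediate values and their derivatives up to order three are $\exp(O(\ell^{5/4}))$. We obtain a word $H$ of length $\ell+O(\ell^{3/4})$ within $e^{-c\ell^{3/2}}$ of (6.5) on $\mathcal R$.

This word has degree $2^{O(\ell)}$ and size $e^{O(\ell)}$ on $\mathcal R$. By Markov's inequality, its third derivatives are $e^{O(\ell)}$, as are those of $H^0$. Interpolation between the $C^0$ and $C^3$ norms has two consequences. First, $H$ is within $e^{-c'\ell^{3/2}}$ of (6.5) in $C^1$, so its Jacobian is positive and it is injective on $\mathcal R$. Second, $H-H^0$ is negligible in $C^2$.

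Compose $H$ with an affine map negligibly close to the identity, so that $H(0)=0$ and $DH(0)=DH^0(0)$. On
$$\Omega=\{(u,v)\in\mathcal R:\ v^2\le2u\},$$
the difference $|H-H^0|$ is then at most a negligible multiple of $u$.

### 6.3. Iteration of the component map

Consider first $H^0$ at a point of $\Omega$ with $u\le\rho^5$. If $\omega\le\rho^2$, then $\sigma\ge u/2$. If $\omega>\rho^2$, then (6.4) shows that $U\ge\rho^2$ or $V\ge\rho^2/2$. With (6.2), this gives
$$u_1\ge\min(c\Lambda u,\rho^4/4)\ge3u.$$
Also $u_1\le1-b+o(1)$, because $|\omega|\le3/4+o(1)$ and $V$ is negligible unless $U\le\sqrt\rho$.

If $u_1\ge\rho^5$, then $v'$ is negligible. Otherwise $u\le Cu_1/\Lambda$, so $|\omega|\le2\sqrt u$ and
$$|v'|\le C\sqrt{u_1}/(1+u_1/\rho^{10})\le C\rho^5.$$
Since $u'=u_1+v'^2$, these bounds show that $H$ maps the point into $\Omega$, with first coordinate between $2u$ and $1-b/2$.

For $u\ge\rho^5$, the quantities $\sigma$ and $v'$ are negligible, and $u'=((3+u)/4)^2+o(1)$. Hence $H(\Omega)\subset\Omega$. On the part of $\mathcal R$ with $u\ge1/2$,
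$$H(u,v)=\bigl((v+(3+u)/4)^2,\ 0\bigr)+o(1)\quad\text{in }C^1.$$
There $H$ is a contraction in the norm $|u|+100|v|$. Its fixed point $P=(u_P,v_P)$ is close to $(1,0)$, with multipliers $\lambda_1=1/2+o(1)$ and $0<\lambda_2=o(1)$.

By the mean value theorem, this part of $H$ preserves the cone
$$u<u_P,\qquad |v-v_P|\le(u_P-u)/100,$$
and within the cone $u_P-u'\ge(u_P-u)/3$. Every orbit in $\Omega$ that starts with $0<u\le\rho^5$ enters the cone with $u\ge1/2$. It therefore converges to $P$ from one side, and no faster than $3^{-n}$.

From now on, $\ell$ is large and fixed. We use the Poincaré–Dulac theorem [20] in the following form. A real analytic planar germ with multipliers $0<\lambda_2<\lambda_1<1$ is analytically conjugate to
$$(p,q)\mapsto(\lambda_1p,\ \lambda_2q+\beta p^\alpha),\qquad \alpha=\log\lambda_2/\log\lambda_1, \tag{6.6}$$
where $\beta=0$ unless $\alpha$ is an integer.

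At the origin, $H$ has multipliers $\lambda<\Lambda<\lambda^2$, and the eigendirection for $\lambda$ is the $v$-axis. Applying (6.6) to $H^{-1}$ shows that $H$ is linearizable there. We get an analytic curve $\Gamma$, extended to all of $\mathbb R$ by
$$H(\Gamma(x))=\Gamma(\lambda x),\qquad \Gamma(x)=(k_*x^2+O(x^3),\ x+O(x^2)).$$
The coefficient of $v^2$ in $u'$ is $1+\lambda^2$ up to a negligible error. Thus $k_*$ is close to $(1+\lambda^2)/(\lambda^2-\Lambda)>2$. It follows that $\Gamma$ lies in $\Omega$, that it is an injective immersion, and that both of its ends converge to $P$ as described above.

Let $\Gamma_0$ be the quadratic Taylor polynomial of $\Gamma$, which costs one multiplication. In the linearizing coordinates, its error is $O(x^3)$, and $\Lambda<\lambda^3$. Therefore
$$H^k(\Gamma_0(y\lambda^{-k}))\to\Gamma(y)\quad\text{as }k\to\infty,\text{ uniformly for }1\le|y|\le\lambda. \tag{6.7}$$

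### 6.4. Recovery of the sign

Use the coordinates (6.6) at $P$. The orbits above converge too slowly to lie on $p=0$, and they approach from one side, so we may assume that $p>0$ on them. The map
$$\Theta=\bigl(t,\ qp^{-\alpha}-\beta t/\lambda_2\bigr),\qquad t=\log p/\log\lambda_1,$$
conjugates $H$ to translation by $(1,0)$. The two ends of $\Gamma$ thus become periodic curves. Since $\Gamma$ is an injective immersion, they project to disjoint embedded circles $\mathcal C_+$ and $\mathcal C_-$ that go around the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$.

Let $(X,Y)$ be the linear parts of $(p,q)$ at $P$. The curve $q=0$ is a graph $Y=g(X)$. Let $g_0$ be the Taylor polynomial of $g$ of degree $\lceil\alpha\rceil+1$. Define $\tilde\Theta$ like $\Theta$, with $(p,q)$ replaced by $(X,Y-g_0(X))$. Along the orbits in question, $q=O(p^\alpha|\log p|)$, and
$$X=p(1+O(p)),\qquad Y-g_0(X)=q(1+O(p))+O(p^{\alpha+1}).$$
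Hence $\tilde\Theta-\Theta\to0$, uniformly for orbits that start near the compact set $\{\Gamma(y):1\le|y|\le\lambda\}$.

Together with (6.7), this proves the following. For every $\eta>0$ there is $k_0$ such that, for all $n$, the point
$$\tilde\Theta\bigl(H^n(\Gamma_0(x))\bigr),\qquad \lambda^{k_0-n}\le|x|\le\lambda^{-k_0}, \tag{6.8}$$
projects to within $\eta$ of $\mathcal C_{\operatorname{sign}x}$. For large $n$, these points have $4^{-n}\le X\le1$ before $\tilde\Theta$ is applied. Lemma 6.2, with $R=4^n$ and $L=O_\ell(n)$, approximates $\tilde\Theta$ on them at cost $Cn+O_\ell(\sqrt n)$. The constant $C$ is absolute.

It remains to separate the circles. Write $(t,v)$ for the coordinates on the cylinder. Take a smooth circle between $\mathcal C_+$ and $\mathcal C_-$ and deform it by an isotopy to a horizontal circle. Vertical translations keep $\oint v\,dt$ constant during the isotopy. The normal velocity then has zero flux, so it is generated by a compactly supported time-dependent Hamiltonian. The resulting diffeomorphism puts $\mathcal C_+$ and $\mathcal C_-$ on opposite sides of a horizontal circle.

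Approximate this Hamiltonian by one that is piecewise constant in time. On a large annulus, approximate each piece in $C^2$ by a finite combination of the functions
$$\cos(2\pi kt+\nu v+\theta),\qquad k\in\mathbb Z,\quad \nu,\theta\in\mathbb R.$$
By the Lie–Trotter formula, a finite composition of the flows of these functions still separates the circles by the value of $v$. This composition is independent of $n$. On the plane, each of its flows is affinely conjugate to a sine shear.

Choose $\eta$ small enough for the separation to persist. The points (6.8) have $t=O(n)$, so Lemma 6.2 applies the composition to all of them at cost $O_\ell(\log n)$. The result has a fixed gap, which Newton–Schulz resolves in $O_\ell(1)$ further multiplications.

Scale the input by $\lambda^{-k_0}$ and take $n=\lceil\log_\lambda(1/\delta)\rceil+2k_0$. The total cost is $n(\ell+O(\ell^{3/4}))+O_\ell(\sqrt n)$. Since $\log_2\lambda\ge\frac\ell2\log_2(4-8b)$,
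$$\limsup_{\delta\to0}\frac{m}{\log_2(1/\delta)}\le\frac{2+O(\ell^{-1/4})}{\log_2(4-8b)}.$$
The right side is arbitrarily close to $1$ if we choose $b$ small and then $\ell$ large. This proves Theorem 6.1. ∎

## 7. Discussion

The trade-off observed in [1] is a property of the problem, and it also involves the size of the coefficients. For each sufficiently large fixed bound on the coefficient size, the best leading constant with two matrices lies in $(1,\,1.102]$. With three matrices it equals $1$. Removing the bound also brings it down to $1$, so the hypothesis of Theorem 5.1 cannot be dropped.

Our lower bound uses compactness and gives no numerical value for $c(K)$. Theorem 6.1 holds in exact arithmetic, and its coefficients are far too large for practical use. The four-line evaluation in Section 3 is the construction most suitable for implementation. We have neither tested it numerically nor analyzed its rounding errors.

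Theorems 4.1 and 5.1 remain valid if every product must have a separate output matrix. Theorems 3.2 and 6.1 use the row buffer. Without it, the nonsingular two-matrix steps are polynomial automorphisms of the plane and have constant Jacobian. We do not know whether the degree bound is attainable in that smaller model with unrestricted coefficients.

## References

1. E. H. Rubensson, E. Jarlebring, and G. Lorentzon, *Recursive expansion of the matrix step function using polynomials of degree eight*, arXiv:2606.24701, 2026.
2. A. M. N. Niklasson, *Expansion algorithm for the density matrix*, Phys. Rev. B 66 (2002).
3. E. H. Rubensson, *Nonmonotonic recursive polynomial expansions for linear scaling calculation of the density matrix*, J. Chem. Theory Comput. 7 (2011).
4. N. Amsel, D. Persson, C. Musco, and R. M. Gower, *The Polar Express*, arXiv:2505.16932, 2025.
5. N. Amsel et al., *Linear systems and eigenvalue problems: open questions from a Simons workshop*, arXiv:2602.05394, 2026.
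6. A. Eremenko and P. Yuditskii, *Uniform approximation of sgn x by polynomials and entire functions*, J. Anal. Math. 101 (2007).
7. J. Sastre, *Efficient evaluation of matrix polynomials*, Linear Algebra Appl. 539 (2018).
8. C. Van Loan, *A note on the evaluation of matrix polynomials*, IEEE Trans. Automat. Control 24 (1979).
9. C. L. Dolph, *A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level*, Proc. IRE 34 (1946).
10. J. Morgenstern, *Note on a lower bound of the linear complexity of the fast Fourier transform*, J. ACM 20 (1973).
11. M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput. 21 (1992).
12. E. Allender and F. Wang, *On the power of algebraic branching programs of width two*, Comput. Complexity 25 (2016).
13. K. Bringmann, C. Ikenmeyer, and J. Zuiddam, *On algebraic branching programs of small width*, J. ACM 65 (2018).
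14. W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoret. Comput. Sci. 22 (1983).
15. R. P. Brent and P. Zimmermann, *Modern Computer Arithmetic*, Cambridge University Press, 2010.
16. E. Bedford and K. Kim, *No smooth Julia sets for polynomial diffeomorphisms of $\mathbb C^2$ with positive entropy*, arXiv:1506.01456, 2015.
17. M. Benedicks and L. Carleson, *The dynamics of the Hénon map*, Ann. of Math. 133 (1991).
18. S. Crovisier and E. Pujals, *Strongly dissipative surface diffeomorphisms*, arXiv:1608.05999, 2016.
19. P. Berger and D. Turaev, *Generators of groups of Hamiltonian maps*, preprint, 2022.
20. V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988.
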